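# Homogeneity as a change of variables: a short proof of the scaling property of discrete-time optimal value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granzotto, Postoyan, Buşoniu, Nešić and Daafouz showed that, when a discrete-time system and its stage and terminal costs are homogeneous, dilating the initial state of an optimal control problem amounts to reweighting its cost. We prove this theorem with a single substitution. The states are kept as decision variables and each time step is given its own scale, which turns one optimization problem into the other. The original induction on the solutions and the two comparisons of optimal costs are then no longer needed. The proof covers the same homogeneity degrees, finite and infinite horizons, and nonnegative extended-valued costs. It also dispenses with the assumption that optimal inputs exist and have finite cost.

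## I. Introduction

Optimal control problems for nonlinear systems rarely have explicit solutions, and numerical methods can only treat a bounded part of the state space. It is therefore useful to know when a solution at one state gives solutions at others. Homogeneity provides such a link along the rays generated by a family of dilations. In discrete time, it has been exploited for dynamics of degree one in, e.g., [1], [3], [7]. Building on the homogeneity notion of [8], Granzotto et al. [2, Theorem 1] treat dynamics of any positive degree and costs of any real degree. They show that optimal inputs at one state, once rescaled, are optimal at any other state on the same ray for a suitably weighted cost.

The proof in [2], which is the only one we know at this generality, regards the cost as a function of the inputs alone. It must therefore first determine how a dilation propagates through the iterated dynamics. This is done by induction in [2, Lemma 1] and carried over to the costs in [2, Lemma 2]. Two opposite inequalities between the optimal values are then derived, each from an optimal input sequence that is assumed to exist. Another route to symmetries of value functions is backward induction on the Bellman equation, as in [5, Theorem 4]. That result allows for noise, but concerns finite horizons and a transformation that is the same at every time step.

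In this note, we keep the states as decision variables and treat the dynamics as constraints. Each constraint involves a single transition and each term of the cost a single time step, so the homogeneity assumptions apply to them directly. One substitution then shows that the two problems to be compared are the same problem in different coordinates. No auxiliary lemma, Bellman equation or existence assumption is used, and the two parts of [2, Theorem 1] are obtained together.

The ingredients are known. Keeping the states as unknowns is the simultaneous formulation of numerical optimal control [6, Chapter 8]. Transferring minimizers through an invertible transformation of trajectories is the principle of the direct methods of Leitmann [4] and of Silva and Torres [9] in continuous time, and it appears as an informal motivation in [5, Section 2.2]. The time-dependent scale comes from [8] and [2]. Our contribution is the short proof obtained by combining them.

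Section II fixes the notation. Section III states the assumptions and proves the theorem. Two examples are given in Section IV, and Section V contains final comments.

## II. Preliminaries

We write $\mathbb{R}_{>0}:=(0,\infty)$ and $\mathbb{Z}_{>0}:=\{1,2,\ldots\}$. For $r\in\mathbb{R}_{>0}^{n}$ and $\varepsilon>0$, the *dilation* $\lambda^{r}(\varepsilon)$ is the invertible matrix $\operatorname{diag}(\varepsilon^{r_1},\ldots,\varepsilon^{r_n})$. Given $d\in\mathbb{Z}_{>0}\cup\{\infty\}$, $c>0$ and a sequence $\mathbf{u}=(u_k)_{0\le k<d}$ in $\mathbb{R}^{n}$, we define

$$
\Lambda^{r}_{c,d}(\varepsilon)\mathbf{u}:=\big(\lambda^{r}(\varepsilon^{c^{k}})u_k\big)_{0\le k<d}.
$$

The inverse of $\Lambda^{r}_{c,d}(\varepsilon)$ is $\Lambda^{r}_{c,d}(\varepsilon^{-1})$. This is the notation of [2], where $\lambda^{r}(\varepsilon^{c})$ is also written $\lambda^{r}(\varepsilon)^{c}$. Subscripts on states and inputs always denote time.

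## III. Main results

We first recall the setting of [2], and then state and prove the scaling property.

### A. Homogeneous system

The plant is

$$
x^{+}=f(x,u), \tag{1}
$$

with state $x\in\mathbb{R}^{n_x}$ and input $u\in\mathbb{R}^{n_u}$.

**Standing Assumption 1 (SA1).** There are $\nu>0$, $r\in\mathbb{R}_{>0}^{n_x}$ and $q\in\mathbb{R}_{>0}^{n_u}$ such that, for all $x$, $u$ and $\varepsilon>0$,

$$
f(\lambda^{r}(\varepsilon)x,\lambda^{q}(\varepsilon)u)=\lambda^{r}(\varepsilon^{\nu})f(x,u).\qquad\square
$$

### B. Homogeneous cost

The stage cost $\ell:\mathbb{R}^{n_x}\times\mathbb{R}^{n_u}\to[0,\infty]$ and the terminal cost $\jmath:\mathbb{R}^{n_x}\to[0,\infty]$ are homogeneous with respect to the same dilations.

**Standing Assumption 2 (SA2).** There is $\mu\in\mathbb{R}$ such that, for all $x$, $u$ and $\varepsilon>0$,

$$
\ell(\lambda^{r}(\varepsilon)x,\lambda^{q}(\varepsilon)u)=\varepsilon^{\mu}\ell(x,u),\qquad \jmath(\lambda^{r}(\varepsilon)x)=\varepsilon^{\mu}\jmath(x).\qquad\square
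$$

For a horizon $d\in\mathbb{Z}_{>0}\cup\{\infty\}$ and constants $\gamma_1>0$, $\gamma_2\in\mathbb{R}$, the cost of the inputs $\mathbf{u}=(u_k)_{0\le k<d}$ at the state $x$ is

$$
J_{d,\gamma_1,\gamma_2}(x,\mathbf{u}):=\sum_{k=0}^{d-1}\gamma_1^{\gamma_2^{k}}\ell(x_k,u_k)+\gamma_1^{\gamma_2^{d}}\jmath(x_d), \tag{2}
$$

where

$$
x_0=x,\qquad x_{k+1}=f(x_k,u_k)\quad(0\le k<d). \tag{3}
$$

Terminal terms are omitted throughout when $d=\infty$. The weights are positive and finite, so the sum is well defined in $[0,\infty]$. When $\gamma_1=1$ all weights equal $1$, hence $J_{d,1,\nu}=J_{d,1,1}$.

### C. Scaling property of the optimal value function

We define

$$
V_{d,\gamma_1,\gamma_2}(x):=\inf_{\mathbf{u}}J_{d,\gamma_1,\gamma_2}(x,\mathbf{u})\in[0,\infty],
$$

and we call $\mathbf{u}$ *optimal* when it attains this infimum. Since (3) defines exactly one state sequence for each $\mathbf{u}$, we may equally minimize the right-hand side of (2) over states and inputs together, subject to (3). The optimal input sequences are then the input components of the minimizers.

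In [2, Standing Assumption 3], the infimum is required to be finite and attained for all $d$, $\gamma_1$, $\gamma_2$ and $x$. We do not require this. Under that additional assumption, items (i) and (ii) below are exactly [2, Theorem 1].

**Theorem 1.** Suppose SA1 and SA2 hold. Let $d\in\mathbb{Z}_{>0}\cup\{\infty\}$, $x\in\mathbb{R}^{n_x}$ and $\gamma,\varepsilon>0$. Then

$$
V_{d,\gamma,\nu}(\lambda^{r}(\varepsilon)x)=V_{d,\gamma\varepsilon^{\mu},\nu}(x), \tag{4}
$$

and $\Lambda^{q}_{\nu,d}(\varepsilon)\mathbf{u}$ is optimal for $J_{d,\gamma,\nu}$ at $\lambda^{r}(\varepsilon)x$ if and only if $\mathbf{u}$ is optimal for $J_{d,\gamma\varepsilon^{\mu},\nu}$ at $x$. In particular:

(i) $V_{d,\varepsilon^{-\mu},\nu}(\lambda^{r}(\varepsilon)x)=V_{d,1,1}(x)$. If $\mathbf{u}^{\star}$ is optimal for $J_{d,1,1}$ at $x$, then $\Lambda^{q}_{\nu,d}(\varepsilon)\mathbf{u}^{\star}$ is optimal for $J_{d,\varepsilon^{-\mu},\nu}$ at $\lambda^{r}(\varepsilon)x$.

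(ii) $V_{d,1,1}(\lambda^{r}(\varepsilon)x)=V_{d,\varepsilon^{\mu},\nu}(x)$. If $\mathbf{u}^{\star}$ is optimal for $J_{d,1,1}$ at $\lambda^{r}(\varepsilon)x$, then $\Lambda^{q}_{\nu,d}(\varepsilon^{-1})\mathbf{u}^{\star}$ is optimal for $J_{d,\varepsilon^{\mu},\nu}$ at $x$. $\square$

**Proof:** The left-hand side of (4) is the value of the problem

$$
\begin{aligned}
\text{minimize}\quad&\sum_{k=0}^{d-1}\gamma^{\nu^{k}}\ell(y_k,v_k)+\gamma^{\nu^{d}}\jmath(y_d)\\
\text{subject to}\quad&y_0=\lambda^{r}(\varepsilon)x,\qquad y_{k+1}=f(y_k,v_k)\quad(0\le k<d),
\end{aligned}
$$

in the unknown sequences $(y_k)$ and $(v_k)$. Let $\varepsilon_k:=\varepsilon^{\nu^{k}}$, so that $\varepsilon_0=\varepsilon$ and $\varepsilon_k^{\nu}=\varepsilon_{k+1}$, and make the invertible change of unknowns

$$
y_k=\lambda^{r}(\varepsilon_k)x_k,\qquad v_k=\lambda^{q}(\varepsilon_k)u_k. \tag{5}
$$

By SA1, the constraints become

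$$
\lambda^{r}(\varepsilon)x_0=\lambda^{r}(\varepsilon)x,\qquad \lambda^{r}(\varepsilon_{k+1})x_{k+1}=\lambda^{r}(\varepsilon_{k+1})f(x_k,u_k),
$$

which is (3) once the dilations are cancelled. By SA2 and $\gamma^{\nu^k}\varepsilon_k^{\mu}=(\gamma\varepsilon^{\mu})^{\nu^k}$, the objective becomes, term by term,

$$
\sum_{k=0}^{d-1}(\gamma\varepsilon^{\mu})^{\nu^{k}}\ell(x_k,u_k)+(\gamma\varepsilon^{\mu})^{\nu^{d}}\jmath(x_d).
$$

This is the problem defining the right-hand side of (4). The two values are thus equal, and the minimizers correspond through (5), which acts on the inputs as $\Lambda^{q}_{\nu,d}(\varepsilon)$. Item (i) is the case $\gamma=\varepsilon^{-\mu}$, $\mathbf{u}=\mathbf{u}^{\star}$. Item (ii) is the case $\gamma=1$, $\mathbf{u}=\Lambda^{q}_{\nu,d}(\varepsilon^{-1})\mathbf{u}^{\star}$. $\blacksquare$

**Remark 1.** The substitution (5) is made on arbitrary sequences, whether or not they solve (1), and each constraint is rewritten independently of the others. This is why the scaling of solutions in [2, Lemma 1] does not have to be established beforehand. It comes out as a by-product, since (5) matches the two feasible sets. Infinite horizons and infinite costs need no separate treatment, because the two objectives have identical terms. $\square$

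Theorem 1 compares costs with different weights. The next corollary returns to the unweighted cost. Its first item corresponds to [2, Corollary 1], and its second gives the factors used in the value iteration scheme of [2, Section IV].

**Corollary 1.** Suppose SA1 and SA2 hold, and let $d\in\mathbb{Z}_{>0}\cup\{\infty\}$, $x\in\mathbb{R}^{n_x}$ and $\varepsilon>0$.

(i) If $\nu=1$ or $\mu=0$, then $V_{d,1,1}(\lambda^{r}(\varepsilon)x)=\varepsilon^{\mu}V_{d,1,1}(x)$. Moreover, $\Lambda^{q}_{\nu,d}(\varepsilon)$ maps the optimal input sequences for $J_{d,1,1}$ at $x$ onto those at $\lambda^{r}(\varepsilon)x$.

(ii) If $d<\infty$, then

$$
\min\{\varepsilon^{\mu},\varepsilon^{\mu\nu^{d}}\}\,V_{d,1,1}(x)\le V_{d,1,1}(\lambda^{r}(\varepsilon)x)\le\max\{\varepsilon^{\mu},\varepsilon^{\mu\nu^{d}}\}\,V_{d,1,1}(x).\qquad\square
$$

**Proof:** Apply Theorem 1 with $\gamma=1$. The weights of $J_{d,\varepsilon^{\mu},\nu}$ are $\varepsilon^{\mu\nu^{k}}$. In case (i) they all equal $\varepsilon^{\mu}$, so $J_{d,\varepsilon^{\mu},\nu}=\varepsilon^{\mu}J_{d,1,1}$, and these two costs have the same minimizers. In case (ii) they are monotone in $k$ because $\nu>0$, so they lie between $\varepsilon^{\mu}$ and $\varepsilon^{\mu\nu^{d}}$. Bounding each term of the cost accordingly and taking infima gives the inequalities. $\blacksquare$

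## IV. Examples

### A. A value function that is not finite everywhere

Let $f(x,u)=\ell(x,u)=x^{2}+u^{2}$ for $x,u\in\mathbb{R}$, with $\jmath=0$ and $d=\infty$. Then SA1 and SA2 hold with $r=q=1$ and $\nu=\mu=2$. Any input sequence gives $x_k^2\ge(x^{2})^{2^{k}}$, with equality for the zero sequence, which is therefore optimal. Hence

$$
V_{\infty,\gamma,2}(x)=\sum_{k=0}^{\infty}(\gamma x^{2})^{2^{k}}.
$$

This value is finite only when $\gamma x^{2}<1$, so [2, Standing Assumption 3] fails. Theorem 1 still applies, and the formula confirms that $V_{\infty,\gamma,2}(\varepsilon x)=V_{\infty,\gamma\varepsilon^{2},2}(x)$.

### B. Minimum-time control

In [2, Corollary 1], the input scaling is printed as $\Lambda^{q}_{1,d}$ for both cases $\nu=1$ and $\mu=0$. The next example shows that it should read $\Lambda^{q}_{\nu,d}$ when $\mu=0$, as in Corollary 1 above.

For $x=(a,b)\in\mathbb{R}^2$ and $u\in\mathbb{R}$, let $f(x,u)=(b^{3},a^{3}-u)$. Let $\ell(x,u)$ be $0$ when $x=0$ and $1$ otherwise, with $\jmath=0$ and $d=\infty$. Then SA1 and SA2 hold with $r=(1,1)$, $q=\nu=3$ and $\mu=0$. Starting from $x_0=(\varepsilon,\varepsilon)$ with $\varepsilon>0$, we have

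$$
x_1=(\varepsilon^{3},\varepsilon^{3}-u_0)\neq0,\qquad x_2=\big((\varepsilon^{3}-u_0)^{3},\varepsilon^{9}-u_1\big).
$$

The minimum of $J_{\infty,1,1}$ is thus $2$, and it is attained only by $(\varepsilon^{3},\varepsilon^{9},0,0,\ldots)$. This sequence is the image under $\Lambda^{q}_{3,\infty}(\varepsilon)$ of the optimal sequence $(1,1,0,0,\ldots)$ at $(1,1)$. The image under $\Lambda^{q}_{1,\infty}(\varepsilon)$ is $(\varepsilon^{3},\varepsilon^{3},0,0,\ldots)$, which is not optimal when $\varepsilon\neq1$.

## V. Concluding remarks

We have proved the scaling theorem of [2] from SA1 and SA2 alone. After the substitution (5), the first assumption identifies the constraints of the two problems and the second identifies their objectives. Existence of optimal inputs and finiteness of the optimal cost need not be assumed: each holds for one of the two problems exactly when it holds for the other.

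## References

[1] F. Alvarez and N. L. Stokey. Dynamic programming with homogeneous functions. *Journal of Economic Theory*, 82, 1998.

[2] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Exploiting homogeneity for the optimal control of discrete-time systems: application to value iteration. In *IEEE Conference on Decision and Control*, 2021. Statement numbers refer to arXiv:2109.11088.

[3] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50, 2005.

[4] G. Leitmann. A note on absolute extrema of certain integrals. *International Journal of Non-Linear Mechanics*, 2:55–59, 1967.

[5] J. Maidens, A. Barrau, S. Bonnabel, and M. Arcak. Symmetry reduction for dynamic programming. *Automatica*, 97, 2018. Statement numbers refer to arXiv:1801.03237.

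[6] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill Publishing, 2nd edition, 2017.

[7] M. Rinehart, M. Dahleh, and I. Kolmanovsky. Value iteration for (switched) homogeneous systems. *IEEE Transactions on Automatic Control*, 54, 2009.

[8] T. Sanchez, D. Efimov, A. Polyakov, J. A. Moreno, and W. Perruquetti. A homogeneity property of discrete-time systems: stability and convergence rates. *International Journal of Robust and Nonlinear Control*, 29, 2019.

[9] C. J. Silva and D. F. M. Torres. Absolute extrema of invariant optimal control problems. *Communications in Applied Analysis*, 10:503–516, 2006.
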